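# Offline Time-Independent Multi-Agent Path Planning on Digraphs Is NP-Hard for Eleven Agents

Claude

*Autonomous unpublished manuscript*

## Abstract

Offline Time-Independent Multi-Agent Path Planning (OTIMAPP) asks for one path per agent such that no schedule leads to a deadlock. Its published NP-hardness proofs use a growing number of agents. This leaves room for a polynomial-time solver for each fixed team size, as exists for ordinary multi-agent path finding. We exclude such a solver unless P = NP: on directed graphs of bounded degree, OTIMAPP is NP-hard with eleven agents. With an unbounded number of agents, it is $\Sigma_2^p$-hard on planar undirected graphs. Both bounds hold for instances with *private endpoints*, whose starts and goals are not through routes. On those instances we also prove the matching upper bounds, NP and $\Sigma_2^p$.

## 1 Introduction

Robots that share a workspace rarely keep to a common timetable. Okumura et al. [2022] therefore introduced OTIMAPP, in which each agent follows a precomputed path, waits whenever its next vertex is occupied, and must arrive whatever the order of the moves. They proved that finding such paths is NP-hard. They also gave a sufficient *relaxed condition* for solutions, and a solver that is complete for this condition, deadlock-based search (DBS).

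One would expect small teams to be easy. Ordinary multi-agent path finding with $N$ agents on a vertex set $V$ is solved by searching at most $|V|^N$ configurations. Deadlock detection, the measured bottleneck of DBS, also takes polynomial time for fixed $N$. If only deadlocks between *two* agents had to be avoided, the paths could be found in time $|V|^{O(N)}$ [Cygan et al., 2013].

A small example shows the obstacle to proving hardness. Take a directed triangle $a\to b\to c\to a$, and let one agent use the arc $(c,a)$. A second agent can safely travel along $a\to b\to c$. If a third does the same, the three may fill the triangle and block each other. The first agent thus enforces a capacity limit, but only if it really uses $(c,a)$. A reduction with many agents can station one at every gadget. With a constant number, the same agents must tour all gadgets, and each capacity-limited route offers them a way to abandon the tour. We build a gadget in which the agents close these escape routes for one another.

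The contributions fall into two groups.

▶ *We prove two lower bounds, both tight for instances with private endpoints.* Section 3 shows that the relaxed condition is necessary as well as sufficient on such instances. Section 4 shows that their solvability is

1. NP-complete on bounded-degree digraphs for every fixed $N\ge 11$, and
2. $\Sigma_2^p$-complete on planar undirected graphs when $N$ is part of the input.

▶ *We derive limits on solvers.* Section 5 considers any solver with the completeness guarantee of DBS. Under the Exponential Time Hypothesis, it cannot run in time $2^{o(|V|)}$ on digraphs with eleven agents. For unbounded $N$, free deadlock detection does not make it polynomial unless the polynomial hierarchy collapses.

Section 6 discusses earlier work, including the sources of the techniques that we adapt.

## 2 Problem Definition

We use the model of Okumura et al. [2022]. An *instance* consists of a loopless digraph $G=(V,E)$ and agents $1,\dots,N$, with distinct starts $s_i$ and distinct goals $g_i$. An undirected edge is treated as two opposite arcs. A *path* $\pi_i$ for agent $i$ is a walk from $s_i$ to $g_i$. It is *simple* if it repeats no vertex.

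A *schedule* is an infinite sequence of agents, and it is *fair* if it contains each agent infinitely often. When its turn comes, an agent that has not finished its path advances one step, provided that the next vertex is vacant. A set of paths is a *solution* if all agents finish under every fair schedule. OTIMAPP asks whether a solution exists.

**Other notation.** The $t$-th vertex of $\pi_i$ is $\pi_i[t]$, where $t\geq 1$. An agent *uses* an arc, or *visits* a vertex, if its path contains it. A *neighbor* of a vertex is an in-neighbor or an out-neighbor.

**Definition 2.1 (private endpoints).** An instance has *private endpoints* if its $2N$ starts and goals are distinct, each start has no incoming arc or has exactly one neighbor, and each goal has no outgoing arc or has exactly one neighbor.

**Remarks.** Private endpoints model robots that travel between their own parking bays. Lower bounds for this class apply to OTIMAPP in general. Our upper bounds for OTIMAPP concern this class only.

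## 3 Solution Analysis

This section replaces the quantifier over schedules by a condition on cycles. A *cycle* is directed, repeats no vertex, and may have length two.

**Definition 3.1 (rainbow cycle).** Given a set of paths, a cycle is *rainbow* if its arcs can be assigned to pairwise distinct agents so that each arc is used by its agent.

A *potential cyclic deadlock* of Okumura et al. is a closed walk with such an assignment. Every closed walk contains a cycle, so a potential cyclic deadlock exists exactly when a rainbow cycle does. Their *relaxed condition* requires that there is no rainbow cycle and that no path contains another agent's goal, except as its own start. Paths satisfying this condition form a solution [Okumura et al., 2022, Thm. 5.1].

**Lemma 3.2 (exactness of the relaxed condition).** *For a set of paths in an instance with private endpoints, the following are equivalent:*

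- *(a) it is a solution;*
- *(b) it satisfies the relaxed condition;*
- *(c) it has no rainbow cycle.*

*Proof.* The implication (b)⇒(a) is the theorem just quoted.

For (c)⇒(b), suppose that agent $i$ visits $g_j$, where $j\ne i$. It must leave $g_j$ again, so $g_j$ has a unique neighbor $v$. Then $i$ uses $(g_j,v)$ and $j$ uses $(v,g_j)$, which is a rainbow cycle.

For (a)⇒(c), suppose that a rainbow cycle exists. Describe it by a set $S$ of agents and indices $t_i$, where $i\in S$ is assigned the arc $(\pi_i[t_i],\pi_i[t_i+1])$. Choose the cycle and its description to minimize $\sum_{i\in S}t_i$.

No prefix $\pi_i[1],\dots,\pi_i[t_i]$ with $i\in S$ contains the start of another agent $j$. Indeed, if $\pi_i[t]=s_j$, then $t\ge2$ and $s_j$ has a unique neighbor. Hence $\pi_i[t-1]=\pi_j[2]$. This gives a rainbow cycle of length two with index sum $t\le t_i$, contradicting minimality.

Place each $i\in S$ at index $t_i$ and every other agent at its start. These positions are distinct. Repeatedly move some agent one step *backward* into a vacant vertex, until this is impossible, and let $c_i$ be the resulting indices.

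Suppose that some $c_i>1$. Then $\pi_i[c_i-1]$ is occupied by another agent $j$, and $c_j>1$ by the observation on prefixes. Iterating produces a cycle of agents in $S$. Their arcs $(\pi_i[c_i-1],\pi_i[c_i])$ form a rainbow cycle with a smaller index sum, a contradiction.

All agents have therefore returned to their starts. Replaying the moves forward puts the agents of $S$ on the rainbow cycle, where none of them can move again. Any fair continuation of this schedule fails. ∎

**Corollary 3.3 (upper bounds).** *An instance with private endpoints is solvable if and only if it has simple paths without a rainbow cycle. Deciding this is in $\Sigma_2^p$, and it is in NP for each fixed $N$.*

*Proof.* Deleting a closed subwalk from a path creates no rainbow cycle, so Lemma 3.2 gives the first claim. For the second, guess simple paths and check that no cycle is rainbow. A given cycle is tested by bipartite matching. Only cycles of length at most $N$ matter, and there are polynomially many when $N$ is fixed. ∎

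Consequently, each hardness result below holds for arbitrary solutions, for solutions with simple paths, and for the relaxed condition.

## 4 Computational Complexity

We first describe an encoding of formulas that both reductions share (Sec. 4.1). We then treat a fixed number of agents (Sec. 4.2) and an unbounded number (Sec. 4.3).

### 4.1 Encoding Formulas

We use a standard encoding by paths with forbidden pairs [Gabow et al., 1976; Fortune et al., 1980]. For a 3-CNF formula $\varphi$, form an acyclic digraph $D_\varphi$ with source $\sigma$ and sink $\tau$ by joining the following blocks in series.

- Each variable has a block of two parallel paths, one for each truth value. The interior of such a path consists of a *value vertex* and one vertex for each literal occurrence that this value makes false.
- Each clause has a block of three parallel paths of length two. Their middle vertices represent its three literal occurrences.

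Each occurrence owns two vertices, which form a *forbidden pair*. The pairs are disjoint. A $\sigma$–$\tau$ path is *admissible* if it contains at most one vertex of each pair.

A $\sigma$–$\tau$ path selects an assignment and one occurrence per clause, and it is admissible exactly when all selected occurrences are true. Hence **an assignment satisfies $\varphi$ if and only if some admissible path contains its value vertices.** The digraph has bounded degree and size $O(|\varphi|)$.

### 4.2 A Fixed Number of Agents

**Theorem 4.1 (complexity with eleven agents).** *For every fixed $N\ge11$, OTIMAPP with private endpoints is NP-complete on directed graphs of bounded degree.*

The eleven agents form four groups. The guards enforce capacity limits on the selectors, and the selectors use up the capacity through which a guard could escape.

| Group | Size | Role |
|---|---|---|
| $F$ | 4 | forward guards |
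| $B$ | 3 | backward guards |
| $P$ | 2 | forward selectors |
| $Q$ | 2 | backward selectors |

We need two gadgets, the *gate* and the *valve*. Each has vertices $\ell,m,r,x,y$ and the four arcs
$$(\ell,m),\qquad (m,x),\qquad (r,m),\qquad (y,\ell).$$
It also has *lanes*. A lane, written $\Rightarrow$, is a directed path whose interior vertices have no other arcs. An agent therefore uses all of a lane or none of it.

| Gadget | Lower lane $m\Rightarrow y$ | Upper lane $x\Rightarrow r$ | Chords $x\Rightarrow y$ |
|---|---|---|---|
| gate | 2 arcs | 2 arcs | none |
| valve | 3 arcs | 4 arcs | two lanes of 2 arcs each |

A gadget contains no start or goal. External arcs enter it only at $\ell,r,x$ and leave it only at $\ell,r,y$. Every cycle inside a gadget passes through $m$, so it has one of three forms:
$$
\begin{aligned}
\text{left ring: }&\ \ell\to m\Rightarrow y\to\ell,\\
\text{right ring: }&\ m\to x\Rightarrow r\to m,\\
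\text{chord ring: }&\ \ell\to m\to x\Rightarrow y\to\ell.
\end{aligned}
$$
The *forward route* is $\ell\to m\to x\Rightarrow r$, and the *backward route* is $r\to m\Rightarrow y\to\ell$.

In the next two lemmas, all paths are simple and there is no rainbow cycle.

**Lemma 4.2 (gate).** *Suppose that both agents of $P$ use $(\ell,m)$ and both agents of $Q$ use $(y,\ell)$ in a gate. Then the agents of $P$ leave $r$ by external arcs, the agents of $Q$ enter $r$ by external arcs, and only the agents of $P$ visit $x$.*

*Proof.* Both agents of $Q$ reach $y$ by the lower lane. They enter $m$ from $r$, since they visit $\ell$ later.

If an agent of $P$ used the lower lane, the left ring would be rainbow. Assign the first lane arc to that agent, $(\ell,m)$ to the other agent of $P$, and the remaining two arcs to $Q$. Thus both agents of $P$ follow the forward route. Having visited $m$, they leave $r$ externally.

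An agent $z\notin P$ that visits $x$ uses the upper lane, and then the right ring is rainbow. Assign $(m,x)$ and the first lane arc to $P$, the second lane arc to $z$, and $(r,m)$ to an agent of $Q\setminus\{z\}$. So there is no such $z$. In particular, the agents of $Q$ enter $r$ externally. ∎

Call a valve *guarded* if all of $F$ use its arc $(\ell,m)$ and all of $B$ use its arc $(y,\ell)$. The next lemma is the core of the reduction. It shows that two selectors, of either direction, force all seven guards to continue their tour.

**Lemma 4.3 (valve).** *Let $W\in\{P,Q\}$. Suppose that a valve is guarded and that each agent of $W$ visits $x$ or $y$. Then:*

1. *the agents of $F$ leave $r$ by external arcs, and the agents of $B$ enter $r$ by external arcs;*
2. *each agent of $W$ enters $x$ by an external arc, takes a chord, and leaves $y$ by an external arc;*
3. *the visitors of $x$ are exactly $F\cup W$, and the visitors of $y$ are exactly $B\cup W$.*

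*Proof.* Let $L$ be the set of all agents that use the lower lane.

*Step 1: either $|L|\le2$ or $L=B$.* Otherwise $L$ contains a triple different from $B$. Assign the three lane arcs to this triple. Some agent of $B$ remains for $(y,\ell)$, and some agent of $F$ remains for $(\ell,m)$. The left ring is then rainbow.

Every agent of $F\setminus L$ uses $(m,x)$, so at least two agents of $F$ use this arc.

*Step 2: some $b\in B$ lies in $L$.* Two agents of $B$ cannot share a chord. If they did, the third agent of $B$ on $(y,\ell)$ and two agents of $F$ on $(\ell,m)$ and $(m,x)$ would make that chord ring rainbow. All three agents of $B$ visit $y$, so one of them, $b$, arrives by the lower lane.

The agent $b$ uses $(r,m)$, because it visits $\ell$ later. Also, Step 1 now gives $|L\cap F|\le1$, so at least three agents of $F$ use $(m,x)$.

*Step 3: each chord has at most one user.* Suppose that two agents use a chord, and assign its arcs to them. Among the other agents there is an agent of $F$ for $(m,x)$, a further agent of $F$ for $(\ell,m)$, and an agent of $B$ for $(y,\ell)$. The chord ring is then rainbow.

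*Step 4: $L=B$.* Among the nine agents of $F\cup B\cup W$, let $U$ consist of those that use neither the lower lane nor a chord. Steps 1 and 3 give $|U|\ge9-3-2=4$. No agent of $U$ visits $y$. Hence $U\cap B=\emptyset$, and every agent of $U$ visits $x$ and takes the upper lane.

If $|U|\ge5$, assign $(m,x)$ to an agent of $U\cap F$, the upper lane to four other agents of $U$, and $(r,m)$ to $b$. The right ring is then rainbow. Thus $|U|=4$, which forces $|L|\ge3$ and so $L=B$. It follows that all of $F$ use $(m,x)$ and all of $B$ use $(r,m)$.

*Step 5: the users of the upper lane are exactly $F$.* Suppose that $z\notin F$ uses it. Assign its four arcs to $z$ and three agents of $U\setminus\{z\}$. An agent of $F$ remains for $(m,x)$, and an agent of $B$ remains for $(r,m)$. The right ring is then rainbow.

So only agents of $F$ use the upper lane, and $U=F$. The two agents of $W$ therefore use the chords, one each. This proves assertion 3. It also proves assertion 1: the agents of $F$ cannot return from $r$ to $m$, and those of $B$ do not reach $r$ by the upper lane.

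*Step 6: no agent of $W$ uses $(m,x)$ or $(y,\ell)$.* In the first case the right ring would be rainbow, with $F$ on the upper lane and $b$ on $(r,m)$. In the second the left ring would be rainbow, with $B$ on the lower lane and an agent of $F$ on $(\ell,m)$. This proves assertion 2. ∎

*Proof of Theorem 4.1.* Membership in NP is Corollary 3.3. Additional agents can be placed on isolated arcs, so it suffices to reduce 3-SAT to the case $N=11$.

*A. Construction of an instance.* A *wire*, written $\leadsto$, is a new lane of 12 arcs. A cycle that contains a wire has more arcs than there are agents, so it is never rainbow. We write $x(T)$ for the vertex $x$ of a gadget $T$, and likewise for its other vertices.

Let $D_\varphi$ have $K\geq1$ forbidden pairs. Create vertices $o_1,\dots,o_{K+1}$ and one *switch* for each pair. Switch $k$ has its own vertices $u_1,u_2$, gates $H_1,H_2$, and valves $T_1,\dots,T_4$. For $j=1,2$, it has the two arcs $(o_k,u_j)$ and $(u_j,o_k)$, and the wires
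$$
\begin{array}{ll}
u_j\leadsto x(T_j), & y(T_j)\leadsto u_j,\\
y(T_j)\leadsto \ell(H_j), & \ell(H_j)\leadsto x(T_{3-j}),\\
r(H_j)\leadsto x(T_3), & y(T_4)\leadsto r(H_j).
\end{array}
$$
It also has the wires $y(T_3)\leadsto o_{k+1}$ and $o_{k+1}\leadsto x(T_4)$.

Order all $4K$ valves by switch, and within a switch as $T_1,T_2,T_3,T_4$. Join consecutive valves $T,T'$ by the wires $r(T)\leadsto\ell(T')$ and $\ell(T')\leadsto r(T)$. Let $\ell^*$ be the vertex $\ell$ of the first valve, and let $r^*$ be the vertex $r$ of the last.

Add a copy of $D_\varphi$ with every arc replaced by a wire. Replace the two vertices of the $k$-th forbidden pair by the two gates of switch $k$. Incoming wires of such a vertex now end at the gate's vertex $x$, and outgoing wires begin at its vertex $y$. Add the wire $\tau\leadsto o_{K+1}$.

Finally, give each agent a new start with one outgoing arc and a new goal with one incoming arc:

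| Group | Its starts point to | Its goals are entered from |
|---|---|---|
| $F$ | $\ell^*$ | $r^*$ |
| $B$ | $r^*$ | $\ell^*$ |
| $P$ | $o_1$ | $o_{K+1}$ |
| $Q$ | $\sigma$ | $o_1$ |

The instance has private endpoints, bounded degree, and size $O(|\varphi|)$.

*B. A solution yields a satisfying assignment.* By Corollary 3.3, fix simple paths without a rainbow cycle.

Whenever Lemma 4.3 applies to a valve $T$, the next valve $T'$ is guarded. Indeed, the agents of $F$ go from $r(T)$ to $\ell(T')$ and cannot return to $r(T)$, so they use the arc $(\ell,m)$ of $T'$. The agents of $B$ reach $r(T)$ from $\ell(T')$ and cannot have visited $r(T)$ before, so they use the arc $(y,\ell)$ of $T'$.

Call switch $k$ *ready* if

- its valve $T_1$ is guarded,
- each agent of $P$ leaves $o_k$ toward $u_1$ or $u_2$, and
- each agent of $Q$ enters $o_k$ from $u_1$ or $u_2$.

Switch 1 is ready, because no agent can visit another agent's start or goal. Now let switch $k$ be ready. We trace $P$ forward and $Q$ backward.

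1. Two agents cannot use opposite arcs. Hence, for some $j\in\{1,2\}$ and $j'=3-j$, both agents of $P$ use $(o_k,u_j)$ and both agents of $Q$ use $(u_{j'},o_k)$.

2. The paths are simple, so $P$ continues from $u_j$ to $x(T_j)$, and $Q$ reaches $u_{j'}$ from $y(T_{j'})$. Apply Lemma 4.3 to $T_1$ and then to $T_2$, with $W=P$ at $T_j$ and $W=Q$ at $T_{j'}$.

3. The agents of $P$ leave $y(T_j)$ by a wire. They have already visited $u_j$, so they go to $\ell(H_j)$. They cannot continue to $x(T_{j'})$, whose visitors are $F\cup Q$. Thus they use the arc $(\ell,m)$ of $H_j$.

4. The agents of $Q$ enter $x(T_{j'})$ by a wire. They visit $u_{j'}$ later, so they come from $\ell(H_j)$. They cannot have arrived there from $y(T_j)$, whose visitors are $B\cup P$. Thus they use the arc $(y,\ell)$ of $H_j$.

5. By Lemma 4.2, $P$ continues from $r(H_j)$ to $x(T_3)$, and $Q$ reaches $r(H_j)$ from $y(T_4)$. Apply Lemma 4.3 to $T_3$ with $W=P$, and then to $T_4$ with $W=Q$.

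6. The agents of $P$ go from $y(T_3)$ to $o_{k+1}$ and do not visit $x(T_4)$. The agents of $Q$ reach $x(T_4)$ from $o_{k+1}$ and do not visit $y(T_3)$. So switch $k+1$, if it exists, is ready.

By induction, these statements hold in every switch, each with its own $j$. Call $H_j$ *closed* and $H_{j'}$ *open*. The applications of the two lemmas also show that, in every switch,
$$\text{no agent of } Q \text{ visits } x(H_j),\ x(T_j),\text{ or } x(T_3). \tag{$*$}$$

Follow an agent of $Q$ from $\sigma$ through the copy of $D_\varphi$. By $(*)$, it cannot enter a closed gate there. When it enters an open gate, it must leave at $y$, because the other two outgoing wires lead to $x(T_j)$ and $x(T_3)$. Its goal lies outside the copy, so it traces a $\sigma$–$\tau$ path of $D_\varphi$ whose gates are all open. This path is admissible, so $\varphi$ is satisfiable.

*C. A satisfying assignment yields a solution.* Fix an admissible path. In each switch, choose a gate $H_j$ that this path avoids, and route the agents as follows.

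- The agents of $F$ take the forward routes of all valves in order. The agents of $B$ take the backward routes in the reverse order.
- The agents of $P$ cross switch $k$ via $o_k$, $u_j$, a chord of $T_j$, the forward route of $H_j$, a chord of $T_3$, and $o_{k+1}$.
- The agents of $Q$ first follow the admissible path, crossing its gates along $x\Rightarrow r\to m\Rightarrow y$. They then cross the switches in reverse order, via $o_{k+1}$, a chord of $T_4$, the backward route of $H_j$, a chord of $T_{3-j}$, $u_{3-j}$, and $o_k$.

Exactly two selectors cross each valve. Let them take different chords.

A rainbow cycle contains no wire. It is therefore a ring of some gadget, or a cycle of length two between $o_k$ and $u_1$ or $u_2$. Each cycle of the latter kind has an unused arc. So does each ring of the gate $H_{3-j}$, where $(\ell,m)$ and $(m,x)$ are unused. Every remaining ring contains a set of arcs with too few users:

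| Ring | Arcs | Their only users |
|---|---|---|
| valve, left | lower lane and $(y,\ell)$: 4 | $B$: 3 |
| valve, right | $(m,x)$ and upper lane: 5 | $F$: 4 |
| valve, chord | the chord: 2 | one selector |
| gate $H_j$, left | lower lane and $(y,\ell)$: 3 | $Q$: 2 |
| gate $H_j$, right | $(m,x)$ and upper lane: 3 | $P$: 2 |

There is no rainbow cycle, so the paths form a solution by Lemma 3.2. ∎

### 4.3 An Unbounded Number of Agents

With many agents, choosing the paths and searching for a deadlock contribute one quantifier each.

**Theorem 4.4 (complexity on planar undirected graphs).** *When $N$ is part of the input, OTIMAPP with private endpoints is $\Sigma_2^p$-complete. Hardness holds on planar undirected graphs in which every start and goal is a leaf.*

*Proof.* Membership is Corollary 3.3. We reduce from the following $\Sigma_2^p$-complete problem [Stockmeyer, 1976; Wrathall, 1976]: given a 3-CNF formula $\varphi(X,Y)$, decide whether $\exists X\,\forall Y\,\neg\varphi(X,Y)$. Parts A–C treat general undirected graphs, and Part D makes the graph planar.

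*A. Construction of an instance.* We first build a *core* graph. An *agent from $p$ to $q$* has a new start leaf attached to the core vertex $p$ and a new goal leaf attached to the core vertex $q$. Let $n$ be the final number of core vertices, which does not depend on the number of agents.

Let $D'$ be $D_\varphi$ with the additional arc $(\tau,\sigma)$. For each vertex $\alpha$ of $D'$, create a *marked edge* $\alpha^-\alpha^+$. Group these edges into disjoint *tracks*, with one agent each.

- A forbidden pair $\{\alpha,\beta\}$, with $\alpha$ earlier in $D_\varphi$, gives the path $\alpha^-,\alpha^+,\beta^-,\beta^+$ and an agent from $\alpha^-$ to $\beta^+$.
- The two value vertices $\alpha,\beta$ of a variable in $X$ give two parallel paths $e,\alpha^-,\alpha^+,e'$ and $e,\beta^-,\beta^+,e'$. Here $e,e'$ are new vertices, and the agent goes from $e$ to $e'$.
- Every other marked edge is a track by itself, with an agent from $\alpha^-$ to $\alpha^+$.

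A *one-way road* from $p$ to $q$ consists of a new vertex $w$, the edges $pw$ and $wq$, $n^3$ agents from $p$ to $w$, and $n^3$ agents from $w$ to $q$.

A *link* from $p$ to $q$ consists of new vertices $a,b,c$, the edges $ab$ and $bc$, one *link agent* from $a$ to $c$, and three one-way roads: from $p$ to $a$, from $c$ to $a$, and from $b$ to $q$. For each arc $(\alpha,\beta)$ of $D'$, add a link from $\alpha^+$ to $\beta^-$. The instance has polynomial size.

*B. A solution makes the quantified formula true.* Fix simple paths without a rainbow cycle. Call a core arc *heavy* if at least $n$ agents use it. A core cycle has at most $n$ arcs. If its non-heavy arcs can be assigned to distinct users, the assignment therefore extends greedily, and the cycle is rainbow. In particular, the heavy arcs form no cycle, and no agent uses the reverse of a heavy arc.

Consider a one-way road $p,w,q$. Some path of heavy arcs leads from $p$ to $w$. Otherwise, $n^3$ agents would leave the set reachable from $p$ by heavy arcs, using fewer than $n^2$ core arcs with fewer than $n$ users each. In the same way, a heavy path leads from $w$ to $q$. Since heavy arcs form no cycle, neither $(w,p)$ nor $(q,w)$ is heavy. The only core neighbors of $w$ are $p$ and $q$, so $(p,w)$ and $(w,q)$ are heavy.

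Next consider a link. Its agent cannot travel against a road, so it leaves $a$ by $(a,b)$ and enters $c$ by $(b,c)$. No other agent uses $(a,b)$, since the cycle formed by $(a,b)$, $(b,c)$ and the road from $c$ to $a$ would then be rainbow.

It follows that a track agent cannot leave its track through a link. Entering at the link's end, it would travel against a road. Entering at its beginning, it would reach $a$ and be unable to continue.

Thus each track agent follows its track. For a variable in $X$, it uses the marked edge of exactly one value vertex, which defines an assignment to $X$. Suppose that some assignment to $Y$ then satisfies $\varphi$. Take a corresponding admissible path and close it with $(\tau,\sigma)$. Replace its vertices by their marked edges, and its arcs by the routes through their links via $(a,b)$.

The result is a core cycle. Its marked edges lie on different tracks and are used by the agents of those tracks. Each arc $(a,b)$ is used by its own link agent, and all other arcs are heavy. The cycle is therefore rainbow, a contradiction.

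*C. A true quantified formula yields a solution.* Fix an assignment to $X$ that has no satisfying extension. Let each track agent follow its track, choosing the assigned value where there is a choice. Let each link agent take $a\to b\to c$, and let each road agent take the edge between its two core vertices.

Suppose that a rainbow cycle exists. It contains no leaf, because each leaf edge is used in one direction only. It contains no arc $(b,c)$ of a link, because it would then continue to $a$ and contain $(a,b)$, and both arcs have the same single user. It contains at most one arc of each track, because a track has only one user.

Hence the cycle alternates between complete links and single marked edges. It corresponds to a cycle of $D'$, and so to a $\sigma$–$\tau$ path of $D_\varphi$. This path is admissible, since the two edges of a forbidden pair lie on one track. Its value vertices agree with the assignment to $X$, since the marked edges of the other values are unused. This gives a satisfying extension, a contradiction. By Lemma 3.2, the paths form a solution.

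*D. Planarity.* Draw $D_\varphi$ from left to right with polygonal arcs and no crossings, and draw $(\tau,\sigma)$ above it. Draw each vertex as its marked edge, a short horizontal segment. Choose these segments to have disjoint projections on the horizontal axis.

Reserve a separate horizontal strip for each track. Apply a map $(\xi,\eta)\mapsto(\xi,\eta+f(\xi))$, where $f$ is continuous, piecewise linear, and constant on each projection. Choose $f$ to move every marked edge to the middle line of its track's strip. This map is a homeomorphism, so it creates no crossings.

Complete each track inside its strip, in general position and without self-crossings. For a track with two parallel paths, the path through the left marked edge passes above the right one, and the other path passes below the left one. Every crossing is now between a link and an unmarked track edge, and there are polynomially many.

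At each crossing, subdivide the track edge by three vertices, and call the middle one $d$. Cut the link into two links, one ending and one beginning at $d$, each with its own vertices and agents. A link is planar with both ends on its outer face, and leaves preserve planarity. The resulting graph is therefore planar. Let $n$ count its core vertices.

Part B still applies: no track agent can leave its track, and the constructed cycle passes through each such $d$ without using a track arc. In Part C, a rainbow cycle arriving at $d$ by a link must take the link that begins at $d$, because the beginning of any other link is at least two track arcs away. So the pieces of a cut link act as one link, and that argument also applies. ∎

## 5 Limits of Solvers

Call a solver *relaxed-complete* if it returns a solution whenever some set of paths satisfies the relaxed condition, and otherwise returns a solution or reports failure. DBS is relaxed-complete [Okumura et al., 2022, Thm. 5.3]. By Lemma 3.2, every such solver decides solvability on instances with private endpoints.

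### 5.1 Running Time

**Corollary 5.1 (few agents).** *Unless P = NP, no relaxed-complete solver runs in time $|V|^{f(N)}$ on digraphs, for any function $f$. Under the Exponential Time Hypothesis, none runs in time $2^{o(|V|)}$ on bounded-degree digraphs with eleven agents.*

*Proof.* The first claim follows from Theorem 4.1. The hypothesis implies that 3-SAT cannot be solved in time subexponential in the number of clauses [Impagliazzo et al., 2001]. Our reduction has linear size, which gives the second claim. ∎

The second bound is tight up to the constant in the exponent. With bounded degree and fixed $N$, all tuples of simple paths can be enumerated and tested in time $2^{O(|V|)}$.

**Corollary 5.2 (free deadlock detection).** *Unless the polynomial hierarchy collapses, no relaxed-complete solver runs in polynomial time on planar undirected graphs with unbounded $N$, even with an oracle for SAT or for detecting potential cyclic deadlocks.*

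*Proof.* Both oracle problems are in NP. By Theorem 4.4, such a solver would give $\Sigma_2^p=\mathrm{P}^{\mathrm{NP}}$. ∎

### 5.2 Optimization

Okumura et al. also propose total path length as an objective.

**Corollary 5.3 (path length).** *For each fixed $0<\varepsilon<1$, it is NP-hard to approximate the minimum total path length within a factor $|V|^{1-\varepsilon}$, even on solvable directed instances with eleven agents.*

*Proof.* Take the instance of Theorem 4.1, with $n_0$ vertices. Give each agent a new lane of length $R=n_0^{\lceil 2/\varepsilon\rceil}$ from its start to its goal. These lanes form a solution. If $\varphi$ is satisfiable, the optimum is at most $11n_0$. Otherwise some agent must take its new lane, so the optimum is at least $R$. Since $|V|\le12R$, we have $11n_0|V|^{1-\varepsilon}\le132R/n_0<R$ whenever $n_0>132$. ∎

## 6 Related Work

*OTIMAPP* was shown to be NP-hard on digraphs, and on undirected graphs with simple paths, by Okumura et al. [2022]. They also announce NP-hardness on undirected graphs without that restriction; see the journal version [Okumura et al., 2023]. Their reductions introduce new agents for each gadget. Their proof that verification is co-NP-complete lets one agent own two arcs of a potential large cycle, and the tracks in Theorem 4.4 reuse this idea. They also simulate directed edges with extra agents, although their gadget relies on the order in which goals are reached. Private endpoints are close to the well-formed instances of Čáp et al. [2015]. Lemma 3.2 is in the spirit of the dependency-cycle criterion of Dally and Seitz [1987].

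*Steiner Orientation* asks for an orientation of the undirected edges of a mixed graph that connects $N$ given pairs. It amounts to forbidding only rainbow cycles of length two. The problem is polynomial for two pairs [Arkin and Hassin, 2002], so Corollary 3.3 makes OTIMAPP with two agents and private endpoints polynomial. In general it is solvable in time $|V|^{O(N)}$ [Cygan et al., 2013]. It is W[1]-hard [Pilipczuk and Wahlström, 2018], and it has no $f(N)|V|^{o(N)}$ algorithm under the Exponential Time Hypothesis [Chitnis et al., 2019]. These lower bounds transfer to OTIMAPP once the cycles of the mixed graph are contracted, and they are the strongest earlier bounds in terms of $N$ that we know. They still permit polynomial time for each fixed $N$, which Theorem 4.1 excludes unless P = NP.

The *directed disjoint paths* problem is NP-complete for two pairs [Fortune et al., 1980]. The outline of Theorem 4.1 comes from that proof: a chain of switches is forced by following some paths forward and others backward. Bentert et al. [2025] extend it to any constant congestion by saturating vertices with groups of paths. Both problems impose capacities by definition. In OTIMAPP any number of agents may share a path, and a capacity exists only where other agents complete a cycle. The valve is the new ingredient that keeps those agents in place.

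*Forbidden pairs* were studied by Gabow et al. [1976]. Klimm and Matuschke [2026] prove that an interdiction problem for paths with forbidden pairs is $\Sigma_2^p$-complete, with a quantifier structure similar to that of Theorem 4.4.

## 7 Conclusion

Time-independent planning on digraphs is NP-hard with eleven agents, although deadlock detection and ordinary multi-agent path finding are polynomial at that team size. With private endpoints and unboundedly many agents, the problem is $\Sigma_2^p$-complete, even on planar undirected graphs. We do not claim that eleven is the smallest hard team size. For digraphs with private endpoints, two agents are tractable, and our results leave the cases of three to ten agents undecided.

## References

- E. M. Arkin and R. Hassin. A note on orientations of mixed graphs. *Discrete Applied Mathematics*, 2002.
- M. Bentert, D. Cavallaro, A. Heindl, K. Kawarabayashi, S. Kreutzer, and J. Schröder. The directed disjoint paths problem with congestion. arXiv:2507.12096, 2025.
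- M. Čáp, P. Novák, A. Kleiner, and M. Selecký. Prioritized planning algorithms for trajectory coordination of multiple mobile robots. *IEEE Transactions on Automation Science and Engineering*, 2015.
- R. Chitnis, A. E. Feldmann, and O. Suchý. A tight lower bound for planar Steiner orientation. *Algorithmica*, 2019.
- M. Cygan, G. Kortsarz, and Z. Nutov. Steiner forest orientation problems. *SIAM Journal on Discrete Mathematics*, 2013.
- W. J. Dally and C. L. Seitz. Deadlock-free message routing in multiprocessor interconnection networks. *IEEE Transactions on Computers*, 1987.
- S. Fortune, J. Hopcroft, and J. Wyllie. The directed subgraph homeomorphism problem. *Theoretical Computer Science*, 1980.
- H. N. Gabow, S. N. Maheshwari, and L. J. Osterweil. On two problems in the generation of program test paths. *IEEE Transactions on Software Engineering*, 1976.
- R. Impagliazzo, R. Paturi, and F. Zane. Which problems have strongly exponential complexity? *Journal of Computer and System Sciences*, 2001.
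- M. Klimm and J. Matuschke. When to identify is to control: On the controllability of combinatorial optimization problems. arXiv:2602.16311, 2026.
- K. Okumura, F. Bonnet, Y. Tamura, and X. Défago. Offline time-independent multi-agent path planning. In *IJCAI*, pages 4649–4656, 2022. arXiv:2105.07132.
- K. Okumura, F. Bonnet, Y. Tamura, and X. Défago. Offline time-independent multiagent path planning. *IEEE Transactions on Robotics*, 2023.
- M. Pilipczuk and M. Wahlström. Directed multicut is W[1]-hard, even for four terminal pairs. *ACM Transactions on Computation Theory*, 2018.
- L. J. Stockmeyer. The polynomial-time hierarchy. *Theoretical Computer Science*, 1976.
- C. Wrathall. Complete sets and the polynomial-time hierarchy. *Theoretical Computer Science*, 1976.
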